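# A Short Proof of Powell's Convergence Theorems for Variable Metric Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell gave a necessary and sufficient condition for the Q-superlinear convergence of variable metric methods for constrained optimization. He also showed that a two-step superlinear rate needs only reduced second derivative information, provided that the matrices of the method are bounded. We prove both results under his assumptions: equality constraints, twice continuously differentiable functions, and convergence with unit steps to a point where the constraint gradients are independent and second order sufficiency holds. The proof takes limits of consecutive errors divided by a common scale factor. It needs no auxiliary Newton iteration, no error bound, and no preliminary estimate of the growth of the errors. A brief proof of his global convergence theorem, by standard techniques, is included.

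## 1. Introduction

We study methods for minimizing a function $F(x)$, $x\in\mathbb R^n$, under the constraints

$$
c_i(x)=0,\quad i=1,\ldots,m',\qquad c_i(x)\ge 0,\quad i=m'+1,\ldots,m. \tag{1.1}
$$

All functions are differentiable. We write $c(x)$ for the vector of constraint values, and $N(x)$ for the matrix with columns $\nabla c_i(x)$. Norms are Euclidean.

Given a point $x_k$ and a symmetric positive semi-definite matrix $B_k$, the basic variable metric method chooses $d_k$ to minimize

$$
d^T\nabla F(x_k)+\tfrac12 d^TB_kd \tag{1.2}
$$

subject to the constraints (1.1) with $c(x)$ replaced by $c(x_k)+N_k^Td$, where $N_k=N(x_k)$. A line search then provides $x_{k+1}=x_k+\alpha_kd_k$. As in Powell [10], we suppose throughout that every subproblem has a solution, and that no $x_k$ is a Kuhn-Tucker point of the original problem. The multipliers $\lambda^{(k)}$ of the subproblem satisfy

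$$
\nabla F(x_k)+B_kd_k=N_k\lambda^{(k)}, \tag{1.3}
$$

$$
\lambda^{(k)T}[c(x_k)+N_k^Td_k]=0,\qquad \lambda_i^{(k)}\ge0\quad (i>m'). \tag{1.4}
$$

Powell [10] proves three theorems about this method, and we keep his numbering. Theorem 1, on global convergence, is treated in Section 2 for completeness. Our main subject is the superlinear convergence theory, Theorems 2 and 3, which is proved in Section 3 independently of Section 2.

Theorem 2 carries the criterion of Dennis and Moré [5] over to equality constraints. Boggs, Tolle and Wang [2] obtained it under stronger conditions, Stoer and Tapia [12] give a short derivation, and there is a textbook treatment in [4]. Bonnans [3], Fernández, Izmailov and Solodov [6], Sarabi [11], and Wu, Wang and Hu [13] consider more general problems or iterations. Theorem 3 gives the two-step rate. It strengthens a result of Powell [9], and related algorithms are analysed by Nocedal and Overton [8].

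Three of our ingredients are borrowed. Removing the multipliers by a projection is usual in this subject (see [4], [8] and [12], for instance). Taking limits of normalized vectors is a familiar way of using second order sufficiency, as in the theory of [3] and [6]. The remark that one step prepares for the next, by reducing the constraint violation, is Powell's. What we believe to be new is the use of a common scale for consecutive errors, which reduces Theorem 3 to applying one implication twice. Section 4 identifies the steps of the earlier proofs that are saved.

## 2. Global Convergence

Let $\psi_i(z)=|z|$ for $i\le m'$, and let $\psi_i(z)=\max[0,-z]$ for $i>m'$. Given positive constants $\mu_i$, the line search uses the function

$$
W(x)=F(x)+V(c(x)),\qquad V(z)=\sum_{i=1}^m\mu_i\psi_i(z_i). \tag{2.1}
$$

Since $V(c(x_k)+N_k^Td_k)=0$, the reduction in $W$ that the subproblem predicts is

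$$
r_k=V(c(x_k))-d_k^T\nabla F(x_k)-\tfrac12d_k^TB_kd_k. \tag{2.2}
$$

The trial step lengths begin at one, and successive ratios lie in a fixed interval $[\beta,\beta']\subset(0,1)$. The step length $\alpha_k$ is the first trial value $\alpha$ such that

$$
W(x_k+\alpha d_k)\le W(x_k)-\theta\alpha r_k, \tag{2.3}
$$

where $\theta\in(0,1)$ is constant. The following proof combines a descent calculation like that of Han [7] with the usual argument for the step rule of Armijo [1]. We claim no new technique for it.

**Theorem 1.** Let all the points $x_k$ and $x_k+d_k$ of this method lie in a compact convex set on which $F$ and $c$ have continuous first derivatives. Let the matrices $B_k$ be bounded, and let $\mu_i\ge|\lambda_i^{(k)}|+\rho$ for all $i$ and $k$, where $\rho>0$. Then every limit point of $\{x_k\}$ is a Kuhn-Tucker point.

**Proof.** Multiplying (1.3) by $d_k^T$ and using (1.4), we find the identity

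$$
r_k=\tfrac12d_k^TB_kd_k+\sum_{i=1}^m\big[\mu_i\psi_i(c_i(x_k))+\lambda_i^{(k)}c_i(x_k)\big]. \tag{2.4}
$$

The $i$-th bracket is at least $\rho|c_i(x_k)|$ if the $i$-th constraint is violated, and otherwise it equals $\lambda_i^{(k)}c_i(x_k)\ge0$. Hence the right hand side is non-negative, and it vanishes only if $B_kd_k=0$, $x_k$ is feasible, and complementarity holds. By (1.3) these conditions would make $x_k$ a Kuhn-Tucker point, so $r_k>0$.

Convexity gives $V(c(x_k)+\alpha N_k^Td_k)\le(1-\alpha)V(c(x_k))$ for $0\le\alpha\le1$. Moreover $V$ is Lipschitz continuous, the gradients are uniformly continuous, and the vectors $d_k$ are bounded. Therefore

$$
\begin{aligned}
W(x_k+\alpha d_k)-W(x_k)&\le\alpha\big[d_k^T\nabla F(x_k)-V(c(x_k))+\omega(\alpha)\big]\\
&\le-\alpha[r_k-\omega(\alpha)],
\end{aligned} \tag{2.5}
$$

where $\omega$ is independent of $k$, and $\omega(\alpha)\to0$ as $\alpha\to0$. Thus for each $\eta>0$ there is $a\in(0,1]$ such that (2.3) holds whenever $r_k\ge\eta$ and $0<\alpha\le a$. An iteration with $r_k\ge\eta$ then has $\alpha_k\ge\beta a$, so it reduces $W$ by at least $\theta\beta a\eta$. Since $W(x_k)$ decreases and is bounded below, it follows that $r_k\to0$.

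Given a limit point $x^*$, choose a subsequence on which the bounded quantities $(x_k,d_k,B_k,\lambda^{(k)})$ tend to $(x^*,d,B,\lambda)$. Equation (1.3), positive semi-definiteness and the bounds on the multipliers hold in the limit, and the right hand side of (2.4) becomes zero. The argument of the first paragraph now shows that $x^*$ is a Kuhn-Tucker point. □

## 3. Superlinear Convergence

We adopt the conditions of Section 3 of [10]. All constraints are equations, the functions are twice continuously differentiable, $x_k$ tends to a Kuhn-Tucker point $x^*$, and $x_{k+1}=x_k+d_k$ for large $k$. The columns of $N^*=N(x^*)$ are linearly independent. Letting $\lambda^*$ be the multiplier vector at $x^*$, we define

$$
L(x)=F(x)-\lambda^{*T}c(x),\qquad G^*=\nabla^2L(x^*),\qquad T=\{v:N^{*T}v=0\}. \tag{3.1}
$$

The last condition is second order sufficiency: $v^TG^*v>0$ for every non-zero $v\in T$.

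We consider only large $k$, and we put $e_k=x_k-x^*$. Both $e_k$ and $d_k$ are non-zero, because $x_k$ is not a Kuhn-Tucker point. By linear independence, the projections $P_k=I-N_k(N_k^TN_k)^{-1}N_k^T$ tend to the orthogonal projection $P^*$ onto $T$. The error in $B_k$ is measured by the number

$$
\sigma_k=\min_{\phi\in\mathbb R^m}\|(B_k-G^*)d_k-N_k\phi\|=\|P_k(B_k-G^*)d_k\|. \tag{3.2}
$$

Since $P_kN_k=0$, equation (1.3) gives $P_kB_kd_k=-P_k\nabla L(x_k)$. Thus the subproblem supplies the two equations

$$
c(x_k)+N_k^Td_k=0,\qquad \sigma_k=\|P_k[\nabla L(x_k)+G^*d_k]\|. \tag{3.3}
$$

We call $(u,v)$ a *limit pair* if there are positive numbers $t_k$ such that, on some subsequence,

$$
e_k/t_k\to u,\qquad e_{k+1}/t_k\to v. \tag{3.4}
$$

On this subsequence $d_k/t_k\to v-u$. Because $c$ and $\nabla L$ vanish at $x^*$, the definition of a derivative also gives $c(x_k)/t_k\to N^{*T}u$ and $\nabla L(x_k)/t_k\to G^*u$. Hence, when we divide (3.3) by $t_k$ and take limits, $u$ cancels, leaving

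$$
N^{*T}v=0,\qquad \sigma_k/t_k\to\|P^*G^*v\|. \tag{3.5}
$$

The first relation says that $v\in T$. Therefore $v^TP^*G^*v=v^TG^*v$, which is positive unless $v=0$. So, on the subsequence of any limit pair,

$$
v\in T,\qquad\text{and}\qquad v=0\iff\sigma_k/t_k\to0. \tag{3.6}
$$

Both theorems follow from (3.6) by suitable choices of $t_k$.

**Theorem 2.** Under the conditions of the first paragraph of this section, the limit

$$
\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0 \tag{3.7}
$$

holds if and only if $\sigma_k/\|d_k\|\to0$.

**Proof.** If (3.7) holds, take $t_k=\|d_k\|$, so that $\|e_k\|/t_k\to1$ and $e_{k+1}/t_k\to0$. Every subsequence contains a further subsequence that gives a limit pair $(u,0)$, and on it $\sigma_k/\|d_k\|\to0$ by (3.6). Hence the whole sequence of these ratios tends to zero.

If (3.7) fails, take $t_k=\|e_{k+1}\|$. Then $e_k/t_k$ has a bounded subsequence, so there is a limit pair with $\|v\|=1$. On its subsequence $\|d_k\|/t_k$ is bounded, while by (3.6) $\sigma_k/t_k$ does not tend to zero. Therefore $\sigma_k/\|d_k\|$ does not tend to zero. □

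**Theorem 3.** Under the conditions of the first paragraph of this section, if the matrices $B_k$ are bounded and

$$
\|P_k(B_k-G^*)P_kd_k\|/\|d_k\|\to0, \tag{3.8}
$$

then

$$
\|x_{k+1}-x^*\|/\|x_{k-1}-x^*\|\to0. \tag{3.9}
$$

**Proof.** Every limit pair now has the property

$$
u\in T\ \Longrightarrow\ v=0. \tag{3.10}
$$

Indeed, if $u\in T$, then $v-u\in T$, so $(I-P_k)d_k/t_k\to(I-P^*)(v-u)=0$. By (3.8) and the boundedness of $B_k$, both terms on the right of

$$
P_k(B_k-G^*)d_k=P_k(B_k-G^*)P_kd_k+P_k(B_k-G^*)(I-P_k)d_k
$$

are then $o(t_k)$, and (3.6) gives $v=0$.

Suppose that $\|e_{k+1}\|\ge\varepsilon\|e_{k-1}\|$ for some $\varepsilon>0$ and infinitely many $k$. Take $t_k=\|e_{k-1}\|+\|e_k\|+\|e_{k+1}\|$. On a subsequence of these indices,

$$
(e_{k-1},e_k,e_{k+1})/t_k\to(u,v,w)\ne(0,0,0),\qquad\|w\|\ge\varepsilon\|u\|. \tag{3.11}
$$

Both $(u,v)$ and $(v,w)$ are limit pairs, because the scale factors in (3.4) are arbitrary. Now $v\in T$ by (3.6), so (3.10) applied to $(v,w)$ gives $w=0$. The inequality in (3.11) then gives $u=0$, so (3.10) applied to $(u,v)$ gives $v=0$. This contradicts (3.11). □

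## 4. Further Considerations

Powell's proof of Theorems 2 and 3 uses the nonsingularity of the $(n+m)\times(n+m)$ Kuhn-Tucker matrix, the superlinear convergence of an auxiliary Newton iteration, and a comparison of $d_k$ with the step of that iteration. None of these occurs in Section 3. However, later work also avoids the auxiliary iteration, so a fairer comparison is with the shortest route that we know from the existing techniques. It has four stages.

1. One bounds $\|e_{k+1}\|$ by a multiple of $\sigma_k$ plus a remainder, either by inverting the linear map $v\mapsto(P^*G^*v,N^{*T}v)$ on its range or by using an error bound.
2. One absorbs the terms of size $o(\|d_k\|)$, which involve $e_{k+1}$ itself. This gives the sufficiency in Theorem 2. A recent instance of these two stages is the proof of Theorem 4.1 of [13], which takes its error bound from [6].
3. For Theorem 3, one makes a first pass through these estimates to show that $\|e_{k+1}\|=O(\|e_k\|)$, as in (3.29)–(3.32) of [10].
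4. One expands $c$ about $x_{k-1}$ to improve the bound on $\sigma_k$, and makes a second pass, as in (3.33)–(3.37) of [10].

In Section 3 the first stage is replaced by the sign of $v^TG^*v$ for a single vector, and the second by the choice of $t_k$. For Theorem 2 alone this saving is modest, since the underlying linear algebra is the same. The larger saving is in Theorem 3. The third stage needs no proof of its own, being contained in the case $u=0$ of (3.10). The fourth needs no new expansion, because $v\in T$ is already known. Thus both theorems come from one passage to the limit in (3.3), and the only tools from analysis are the definition of a derivative and the existence of convergent subsequences.

The proof also shows that some conditions can be relaxed. Section 3 uses only (1.3) and the linearized constraints, so $B_k$ need not be symmetric or semi-definite if these equations hold. Second order sufficiency may be replaced by the condition that $P^*G^*v\ne0$ for every non-zero $v\in T$. In Theorem 3 it is enough that the matrices $P_kB_k(I-P_k)$ are bounded.

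On the other hand, a compactness argument provides no explicit constants. Further, as in [10], the convergence of $\{x_k\}$ and the use of unit steps are hypotheses of Theorems 2 and 3, and are not consequences of Theorem 1.
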